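# Dynamic Range in Quantized Radio Map Estimation: A Quadratic Low-Degree Barrier for Gain-Normalized Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Timilsina, Shrestha and Fu showed that a radio map following a nonnegative *block-term decomposition* (BTD) can be recovered from dithered, quantized measurements. Their estimator is the global optimum of a nonconvex problem, and their bound grows exponentially with the logarithmic dynamic range $\Delta$. This work asks how far both limitations can be removed together. Consider an $n\times n$ region with $R$ emitters of spatial rank $L$, let $r=RL$, and allow a small model mismatch.

We first study sensors that reduce the dynamic range by subtracting their own mean level. Exhaustive search recovers the normalized map from roughly as many sensors as there are unknowns. For $R\ge2$ and large $n$, we construct maps on which every estimator of degree at most $n^{1/13}$ needs $\Omega(nr^2)$ sensors when $\Delta$ is of order $r^2$. It needs $nr^{2-o(1)}$ sensors already when $\Delta=\log^2 r$. These bounds hold even without quantization. They are evidence of computational hardness, not a proof against all efficient algorithms.

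We then show that the barrier disappears when sensors report absolute levels, even with one bit per frequency. For fixed accuracy, $nr\,\mathrm{poly}(\Delta,\log r)$ sensors suffice in time $e^{\mathrm{poly}(r,\Delta)}\mathrm{poly}(n)$ per frequency. In fully polynomial time, $nr^2\,\mathrm{poly}(\Delta,\log r)$ sensors suffice.

**Index Terms.** Radio map estimation, block-term decomposition, dynamic range, quantization, low-degree lower bounds.

## I. Introduction

*Spectrum cartography* (SC) estimates received power over space and frequency from a few scattered sensors. Structure in the map makes this possible. A widely used model is the BTD, in which each emitter contributes a low-rank *spatial loss field* (SLF) multiplied by a *power spectral density* (PSD) [2].

Timilsina, Shrestha and Fu [1] extended provable SC to quantized feedback. Their sensors apply $h(x)=\log(x+a)$, add Gaussian dither and quantize. The fusion center then maximizes the likelihood over nonnegative BTDs.

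**Challenges.** The bound in [1, Theorem 1] contains the Lipschitz constant $1/a$ of $h$. For maps with peak power $\alpha$, it therefore deteriorates polynomially in $\alpha/a$, that is, exponentially in $\Delta=\log(1+\alpha/a)$. The experiments in [1] use $a=10^{-6}$ and $a=10^{-15}$, and they measure error in the log domain. Moreover, the theorem concerns a global optimum that no efficient method is known to find.

There are two natural responses. One is to discard most of the dynamic range at the sensor by gain normalization, which keeps the relative strengths of the bands. The other is to keep the absolute levels and design a better estimator. We show that the two behave very differently.

**Contributions.**

- **A Quadratic Barrier for Normalized Sensors.** We construct maps, within any prescribed positive mismatch of a BTD, whose normalized versions follow a hidden Hadamard pattern of order about $r^2$. For large $n$, estimators of degree up to a small power of $n$ do essentially no better than the zero estimate until there are about $nr^2$ sensors (Theorem 1). The exponent $2$ uses $\Delta$ of order $r^2$, and any smaller exponent is reached with $\Delta=\log^2r$.

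- **Near-Optimal Recovery From Absolute Levels.** For the sensors of [1], under a slope condition on the quantizer and a small mismatch, we give an algorithm whose sensor count is linear in $nr$ up to factors polynomial in $\Delta$ and $\log r$ (Theorem 2). Its running time is polynomial in $n$ but exponential in a polynomial of the other parameters. A fully polynomial variant uses about $nr^2$ sensors.

Both results apply to the same class of maps and the same target (Corollary 2). Thus the mean level discarded by a normalized sensor is nearly irrelevant to exhaustive search. If the low-degree prediction is correct, it is worth a factor $r^{1-o(1)}$ in sensors to an efficient fusion center.

**Notation.** We write $\langle A\rangle$ for the average of the entries of a matrix or tensor. Inside $\langle\cdot\rangle$, juxtaposed matrices are multiplied entrywise. Elsewhere this product is written $\circledast$. Scalar functions act entrywise, and $\circ$ is the outer product. A *rectangle* $\mathcal R$ is a product of a set of rows and a set of columns, and $\mathbf 1_{\mathcal R}$ is its indicator. We put $\mathrm{MSE}(\widehat M,M)=\langle(\widehat M-M)^2\rangle$. The letter $C$ denotes absolute constants that may change from line to line.

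## II. Background

### A. Problem Setup

The region has $n\times n$ cells and there are $K$ frequency bins. A *BTD map* is a tensor

$$X=\sum_{\rho=1}^R(A_\rho B_\rho^\top)\circ c_\rho,\qquad A_\rho,B_\rho\in\mathbb R_+^{n\times L},\quad c_\rho\in\mathbb R_+^K .$$

Throughout, $r=RL$ and $\Delta=\log(1+\alpha/a)\ge1$.

Following [1, Assumption 1], we allow the true map $X^\natural$ to deviate slightly from the model. We measure the deviation in the log domain. Let $\mathcal M(\Delta,\nu)$ be the set of tensors $M=h(X^\natural)$ such that $0\le X^\natural\le\alpha$ and

$$\|M-h(X)\|_\infty\le\nu\quad\text{for some BTD map }X.$$

The *normalized map* is

$$M^\circ(i,j,k)=M(i,j,k)-\frac1K\sum_{k'=1}^KM(i,j,k').$$

Normalization is an orthogonal projection. Hence any estimate of $M$ gives an estimate of $M^\circ$ with no larger MSE.

Sensor locations are independent and uniform over the cells, as in [1].

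### B. Prior Works on Provable Quantized Recovery

Convex methods for one-bit completion [3], [4] and their tensor extensions [5] require bounded entries and a link that is well conditioned on their range. Here the low-rank object is $X$ and the link contains $h$, so those guarantees again involve $\alpha/a$. Positive rank-one models become linear after taking logarithms [6], but sums of emitters do not. Nonnegative tensor completion with additive error was studied in [7].

For exhaustive search, polynomial dependence on $\Delta$ follows from a routine discretization. The content of Theorem 2 is therefore algorithmic. We know of no published method running in time polynomial in $n$ whose sample size is both nearly linear in $nr$ and polynomial in $\Delta$.

### C. Prior Works on Computational Limits

Hardt et al. [8] proved conditional worst-case hardness of matrix completion when the output must have low rank. That result does not cover random locations with unrestricted output.

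We use the low-degree framework for estimation of Schramm and Wein [9]. Sohn and Wein [10] introduced a dual-certificate method that reaches the Kesten–Stigum threshold in block models, and [11] treats a growing number of communities. Our proof follows their strategy, with an explicit certificate built from posterior means.

A block model with $q$ types and a flat spectrum has its threshold near $nq$ samples. Representing such a model directly takes rank about $q$, which gives no gap between samples and unknowns. The new point is that normalization lets about $\sqrt q$ nonnegative terms produce it.

## III. Proposed Construction

### A. Sensing and Quantization

Let $\mathcal Q:\mathbb R\to\{1,\dots,Q\}$ be a threshold quantizer. The dither variables $V_k\sim\mathcal N(0,\sigma^2)$ are independent across bins and sensors. For each $k$, a sensor at $(i,j)$ reports

$$\begin{aligned}
Y_k&=\mathcal Q\big(M(i,j,k)+V_k\big)&&\text{(absolute sensor)},\\
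Y_k&=\mathcal Q\big(M^\circ(i,j,k)+V_k\big)&&\text{(normalized sensor)}.
\end{aligned}$$

The first is the sensor of [1]. The second is a special case of an uncalibrated sensor with an arbitrary unknown offset in decibels, so our lower bound also applies to such sensors.

Put $U_k=(Y_k-1)/(Q-1)$, and let $\psi(t)$ be the mean of $U_k$ when the input before dithering is $t$. The function $\psi:\mathbb R\to[0,1]$ is nondecreasing. Only the upper bounds use the following condition.

**Assumption 1.** For some $\mu>0$, we have $\mu\le\psi'\le1$ on the input range. This range is $[\log a,\log a+\Delta]$ for absolute sensors and $[-\Delta,\Delta]$ for normalized sensors.

One bit is enough. A single threshold at the center of the range, with $\sigma=\Delta$, satisfies Assumption 1 with $\mu=1/(5\Delta)$.

### B. Radio Maps With a Hidden Hadamard Pattern

Let $R,K\ge2$ and $\nu\in(0,1]$. Choose a power of two $s\ge2$ and an integer $d\ge1$ such that

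$$2(2s-1)^d\le\lfloor R/2\rfloor L,\qquad \Delta\ge4ds^2\lambda,\qquad\text{where }\lambda=\log(128d/\nu).\tag{1}$$

Put $\mathcal S=\{0,\dots,s-1\}^d$ and $q=s^{2d}$. For $x,y\in\mathcal S$, let $x\odot y$ be the inner product modulo $2$ of their binary expansions. Define

$$H\big((x,x'),(y,y')\big)=(-1)^{x\odot y'+x'\odot y}.$$

This $q\times q$ matrix is symmetric and satisfies $H^2=qI$.

Give each row $i$ a label $(x_i,x_i',\xi_i)$ and each column $j$ a label $(y_j,y'_j,\eta_j)$. All labels are independent and uniform on $\mathcal S\times\mathcal S\times\{\pm1\}$. Set

$$F_{ij}=\xi_i\eta_j\,H\big((x_i,x_i'),(y_j,y'_j)\big).$$

Let $\chi\in\{0,\pm1\}^K$ have $\lfloor K/2\rfloor$ entries of each sign. The map is

$$M(i,j,k)=\log(6a/\nu)+\lambda\|x_i+y_j\|_2^2+F_{ij}\,\chi(k),\tag{2}$$

where $x_i+y_j$ is computed in $\mathbb Z^d$.

**Lemma 1.** *Under (1), for every choice of labels there is a BTD map $X$ with entries in $[0,\alpha]$ such that $0\le h(X)-M\le\nu$. Moreover, $M\in\mathcal M(\Delta,\nu)$ and $M^\circ=F\circ\chi$.*

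The proof is in Appendix A. It uses near–far masking. There is one term for each possible value of $x_i+y_j$, and that term overwhelms all others wherever the value occurs. Only two PSDs are needed, and the estimator may know both. The level in (2) carries information about which term dominates, and normalization erases it.

Isolating terms by quadratic weights is an old device, due to Behrend [12] and Strassen [13]. Forster et al. [14] showed that the Hadamard matrix of order $4^k$ is the sign pattern of a matrix of rank $3^k$. Here we also need nonnegative terms and a contrast between bands that does not shrink with $r$.

## IV. Optimization and Implementation

This section gives the estimator for absolute sensors. Running times count arithmetic operations and evaluations of $\psi$.

### A. Estimating Rectangle Sums With Relative Error

**Lemma 2.** *Let $m\ge2$ and $\vartheta\in(0,1]$. Let $\mathcal W$ be a known finite set of matrices in $[0,1]^{n\times n}$, and let $E\in[-1,1]^{n\times n}$ be unknown. Suppose we observe $mn$ i.i.d. pairs $(\omega,G)$, where $\omega$ is a uniform cell, $|G|\le1$ and $\mathbb E[G\mid\omega]=E_\omega$.*

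*In time $m^{O(m^2)}\mathrm{poly}(n,|\mathcal W|)$ one can compute $\widetilde E\in[-1,1]^{n\times n}$ with the following property. With probability at least $1-|\mathcal W|e^{-n}$, for all $W\in\mathcal W$ and all rectangles $\mathcal R$,*

$$\big|\langle(\widetilde E-E)W\mathbf 1_{\mathcal R}\rangle\big|\le\vartheta\langle W\mathbf 1_{\mathcal R}\rangle+\frac{C\log^2m}{\vartheta m}.\tag{3}$$

*In time $\mathrm{poly}(m,n,|\mathcal W|)$, the same holds with the right side replaced by $C/\sqrt m$.*

The proof is in Appendix C. It combines Grothendieck's inequality, used as in [15], with enumeration in a low-dimensional subspace, in the spirit of [16].

The error will be summed over about $r$ rectangles whose total weight is $O(\Delta)$. Hence (3) permits $m\approx r$, while the additive bound requires $m\approx r^2$.

### B. Algorithm for Absolute Sensors

For a target error $\varepsilon\in(0,1]$, set

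$$\gamma=\frac{\varepsilon\mu^2}{20},\qquad\Lambda=\Delta+\log\frac r\gamma,\qquad\beta=\Big\lceil\log_2\frac{3(r+1)e^\Delta}{\gamma}\Big\rceil,\qquad T=\Big\lceil\frac{3\Delta}{\gamma^2}\Big\rceil.\tag{4}$$

Choose units of power so that $\alpha+a=1$. Split the sensors into $T+1$ batches of size $mn$. The value of $m$ is fixed in Appendix D.

Each frequency $k$ is handled separately. We maintain a positive matrix $\Theta$, initially all ones, and regard $-\log\Theta$ as the estimate of $M(:,:,k)$. Each of $T$ rounds uses a fresh batch and performs three steps.

1. Record $-\log\Theta$, clipped to $[-\Delta,0]$, as a candidate.
2. Apply Lemma 2 to the residuals $G=U_k-\psi(-\log\Theta_\omega)$, with $\vartheta=\gamma/(14\Delta)$. The set $\mathcal W$ consists of the all-ones matrix and $W_j=\frac12\min(2^{-j}\Theta,2)$ for $1\le j\le2\beta$.
3. Update $\Theta\leftarrow\Theta\circledast(1-\gamma\widetilde E)$.

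The output is the candidate $\widehat M$ that minimizes the average of $(U_k-\psi(\widehat M_\omega))^2$ on the last batch. It need not be a BTD.

Updating by the residual of a monotone link is the idea of the Isotron [17]. Our progress measure is a truncated form of the Itakura–Saito divergence used in nonnegative factorization [18].

## V. Recoverability Analysis

### A. Technical Preparations

The *data of a cell* is the possibly empty list of reports sent from that cell.

**Definition 1.** An estimator has *degree at most $D$* if each entry of its output is a sum of square-integrable functions, each depending on the data of at most $D$ cells.

This is the coordinate degree of [19]. It includes all polynomials of degree $D$ in arbitrary square-integrable statistics of single cells. Failure at degree $n^{\Omega(1)}$ is commonly read as evidence against polynomial-time algorithms. That reading is conjectural and is false for some problems; see the discussion in [10].

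In the lower bound, the number of sensors is Poisson with mean $N$, so that cells are occupied independently. The upper bounds are stated for $N$ sensors. They carry over to a Poisson number with mean $2N$ by discarding the surplus, with an added failure probability $e^{-\Omega(N)}$.

### B. Recoverability Under Normalized Sensing

Normalization causes no statistical difficulty.

**Proposition 1.** *Suppose that Assumption 1 holds, $M\in\mathcal M(\Delta,\nu)$ and $\nu\le\gamma$. Given $N\ge C(nr+KR)\Lambda\gamma^{-2}$ normalized sensors, exhaustive search estimates $M^\circ$ with MSE at most $\varepsilon$, with probability at least $1-e^{-n}$.*

Low-degree estimators cannot match this.

**Theorem 1.** *Let $R,K\ge2$, $\nu\in(0,1]$ and $D\ge1$. Suppose that (1) holds, and let $q=s^{2d}$ and $n\ge2^{37}D^{12}q^6$. Draw $M$ as in (2), and deploy a Poisson number of normalized sensors with mean*

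$$N\le nq/2 .$$

*For every quantizer and dither level, and also with no quantizer, every estimator $\widehat M^\circ$ of degree at most $D$ satisfies*

$$\mathbb E\,\mathrm{MSE}(\widehat M^\circ,M^\circ)\ \ge\ \Big(1-\frac{2^{16}D^4q^2}{n}\Big)\frac{\|\chi\|_2^2}{K}\ \ge\ \frac12 .$$

The zero estimate has error $\|\chi\|_2^2/K$, so these estimators gain almost nothing from the data. Theorem 1 is proved in Appendix B and Proposition 1 in Appendix D.

**Corollary 1.** *Let $R,K\ge2$, $r\ge24$, $\nu\in(0,1]$, $\Delta\ge r^2\log(128/\nu)$ and $n\ge2^{37}(Dr)^{12}$. With a Poisson number of normalized sensors of mean at most $nr^2/1152$, every estimator of degree at most $D$ has expected MSE at least $1/2$ on some map in $\mathcal M(\Delta,\nu)$.*

*Proof.* We have $r/3\le\lfloor R/2\rfloor L\le r/2$. Take $d=1$, and let $s$ be the largest power of two with $4s\le\lfloor R/2\rfloor L$. Then $s\ge2$ and $r/24\le s\le r/8$, so Theorem 1 applies. ∎

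**Remark 1 (Exact BTD maps).** For a Gaussian quantizer with $\sigma>0$, the mismatch can be removed. Let $\mathsf L$ bound the absolute logarithmic derivatives of the level probabilities on $[-2,2]$. Replace $M$ by $h(X)$, with $X$ from Lemma 1.

Each normalized input moves by at most $\nu$. Hence each possible report keeps at least a fraction $\varrho=e^{-K\mathsf L\nu}$ of its probability. The counts of (cell, report) pairs are independent Poisson variables. So, given the labels, the new data law is at least $e^{-(1-\varrho)N}$ times the law under $M$ with mean $\varrho N$.

Take $\nu=1/(n(1+NK\mathsf L))$. Then this factor is at least $e^{-1/n}$, and the target moves by at most $1/n$. Theorem 1 therefore holds for exact BTD maps up to an additive $O(1/n)$. The price is that $\lambda$ in (1) grows logarithmically with $nK$.

**Remark 2.** This type of construction cannot exceed the exponent $2$. The difference of two slices of a BTD map has rank at most $r$. By Forster's theorem [20], a matrix with the sign pattern of a Hadamard matrix of order $q$ has rank at least $\sqrt q$.

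### C. Recoverability Under Absolute Sensing

**Theorem 2.** *Suppose that Assumption 1 holds, $M\in\mathcal M(\Delta,\nu)$ and $\nu\le\gamma$, with $\gamma$ and $\Lambda$ as in (4). From $N$ absolute sensors, the algorithm of Section IV attains $\mathrm{MSE}(\widehat M,M)\le\varepsilon$ with probability at least $1-CK\Lambda^2\gamma^{-2}e^{-n}$ in each of the following cases:*

*(a) $N\ge C\,nr\,\Lambda^6\gamma^{-4}$, with running time $K\,e^{\mathrm{poly}(r,\Delta,1/\gamma)}\,\mathrm{poly}(n)$;*

*(b) $N\ge C\,nr^2\Lambda^5\gamma^{-4}$, with running time $K\,\mathrm{poly}(n,r,\Delta,1/\gamma)$.*

The proof is in Appendix D. It needs no incoherence and no separation between the PSDs. For the one-bit quantizer of Section III-A, both sensor counts are polynomial in $\Delta$. We have not optimized the exponents of $\Lambda$ and $\gamma$.

**Remark 3.** The factor $nr$ in (a) is necessary for every $K\ge2$, by a standard argument. Let $R\ge2$, $\Delta\ge2$ and $r\le n$. Divide the rows into $\lfloor R/2\rfloor L$ nearly equal strips. Assign an independent uniform sign $F$ to each (strip, column) pair. Then $X=a(e^{1+F\chi}-1)$ is a BTD map with $M^\circ=F\circ\chi$. If $N\le nr/12$, each pair is unobserved with probability at least $1/2$. Every estimator of $M^\circ$ then has expected MSE at least $1/3$.

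### D. The Value of the Absolute Level

**Corollary 2.** *Fix $\delta,\varepsilon\in(0,1)$. Let $R,K\ge2$, and let $r$ be sufficiently large in terms of $\delta$ and $\varepsilon$. Put $\Delta=\log^2r$ and $\nu=\varepsilon/(500\Delta^2)$. Consider estimating $M^\circ$ over $\mathcal M(\Delta,\nu)$ as $n\to\infty$, with all other parameters fixed. Then:*

| Sensors | Estimator | Number of sensors | MSE |
|---|---|---|---|
| Absolute, one bit per bin | Time $\mathrm{poly}(n)$ | $O_\varepsilon(nr\log^{28}r)$ | $\le\varepsilon$ with probability $1-o(1)$ |
| Normalized, one bit per bin | Exhaustive search | $O_\varepsilon(nr\log^{10}r)$ | $\le\varepsilon$ with probability $1-o(1)$ |
| Normalized, any resolution | Any of degree $\le n^{1/13}$ | Poisson with mean $\le nr^{2-\delta}$ | $\ge1/2$ in expectation on some map |

*Proof.* With $\mu=1/(5\Delta)$ we have $\gamma=\nu$ and $\Lambda=O_\varepsilon(\log^2r)$. The first two rows follow from Theorem 2(a) and Proposition 1.

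For the last row, fix a power of two $s$ with $s^2\ge(2s)^{2-\delta/2}$. Let $d$ be maximal subject to $2(2s)^d\le r/3$. For large $r$,

$$q\ge(r/(12s))^{2-\delta/2}\ge2r^{2-\delta},\qquad 4ds^2\lambda=O_{\delta,\varepsilon}(\log r\,\log\log r)\le\Delta .$$

Theorem 1 now applies for all large $n$. ∎

## VI. Conclusion

The exponential dependence on $\Delta$ in quantized SC can be replaced by a polynomial one. For a fixed model size, this is possible in time polynomial in $n$ and with a nearly optimal number of sensors. Removing the dynamic range by gain normalization has a different effect: low-degree estimators then need a number of sensors that is quadratic in $RL$.

The separation is asymptotic, and our constants are too large to describe small deployments. Two questions remain open. The first is whether Theorem 2(a) can be achieved in time polynomial in $r$. The second is whether about $nr^2$ normalized sensors suffice for efficient recovery of every BTD map.

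## Appendix A: Proof of Lemma 1

For $u\in\{0,\dots,2s-2\}^d$, define the signs

$$f_u(i)=\xi_i(-1)^{x_i'\odot(u-x_i)},\qquad g_u(j)=\eta_j(-1)^{(u-y_j)\odot y_j'}.$$

If $u-x_i$ or $u-y_j$ lies outside $\mathcal S$, set the corresponding sign to $1$. For $u=x_i+y_j$ we have $f_u(i)g_u(j)=F_{ij}$. Let

$$X(i,j,k)=\frac{6a}{\nu}\sum_u e^{2\lambda u^\top x_i-\lambda\|u\|^2}\;e^{2\lambda u^\top y_j}\;e^{f_u(i)g_u(j)\chi(k)}.$$

Each of the events $f_u(i)g_u(j)=\pm1$ is a disjoint union of two rectangles. Therefore $X=S_+\circ e^{\chi}+S_-\circ e^{-\chi}$, where each $S_\pm$ is a sum of $2(2s-1)^d$ nonnegative matrices of rank at most one. By (1), each $S_\pm$ can be shared among $\lfloor R/2\rfloor$ emitters with $L$ terms each. So $X$ is a BTD map.

The first two exponentials multiply to $e^{\lambda\|x_i+y_j\|^2-\lambda\|x_i+y_j-u\|^2}$. The term $u=x_i+y_j$ thus contributes exactly $e^{M(i,j,k)}$. Since $\sum_{t\in\mathbb Z\setminus\{0\}}e^{-\lambda t^2}\le4e^{-\lambda}=\nu/(32d)$,

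$$1\le\frac{X+a}{e^{M}}\le1+e^2\Big[\Big(1+\frac{\nu}{32d}\Big)^d-1\Big]+\frac{e\nu}{6}\le1+\frac{e^2\nu}{16}+\frac{e\nu}{6}\le1+\nu .$$

This gives $0\le h(X)-M\le\nu$. For the range, note that $M\ge\log(6a/\nu)-1\ge\log a$ and

$$h(X)-\log a\le\log(6/\nu)+2+4\lambda d(s-1)^2\le4\lambda ds^2\le\Delta .$$

Finally, $\sum_k\chi(k)=0$ gives $M^\circ=F\circ\chi$. ∎

## Appendix B: Proof of Theorem 1

### 1) Reduction to Erased Signs

Let $I_\omega$ indicate that cell $\omega$ contains a sensor. These indicators are independent Bernoulli variables with mean $p=1-e^{-N/n^2}$, and they are independent of the labels. Since $N/n^2\le q/(2n)\le1/2$,

$$p\le\frac{q}{2n},\qquad\frac{p}{1-p}\le\frac{2q}{3n}.\tag{5}$$

Put $O_\omega=I_\omega F_\omega$. Given the labels and the indicators, the data of different cells are independent. By Lemma 1, the law of the data at $\omega$ depends only on $O_\omega$. Taking the conditional expectation given $(O_\omega)$ therefore preserves the degree of an estimator. By Jensen's inequality it does not increase the error.

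Fix a cell $\omega_0$ and write $F_0=F_{\omega_0}$. It suffices to prove

$$\mathbb E(f-F_0)^2\ge1-2^{16}D^4q^2/n\tag{6}$$

for every function $f$ of $(O_\omega)$ of degree at most $D$. Averaging (6) over the cells and over the bins with $\chi(k)\ne0$ gives the theorem, because $\|\chi\|_2^2/K\ge2/3$.

We condition on $I_{\omega_0}=0$, which costs a factor $1-p$. All sets of cells below exclude $\omega_0$.

### 2) A Dual Certificate

For sets of cells $A$ and $G$, define

$$V_A=\mathbb E[F_0\mid(F_\omega)_{\omega\in A}],\qquad v_G=\sum_{A\subseteq G}(-1)^{|G\setminus A|}V_A .$$

By Möbius inversion, $V_A=\sum_{G\subseteq A}v_G$.

**Lemma 3.** *Every $f$ of degree at most $D$ in $(O_\omega)_{\omega\ne\omega_0}$ satisfies*

$$\mathbb E(f-F_0)^2\ge1-\sum_{|G|\le D}\Big(\frac p{1-p}\Big)^{|G|}\mathbb E\,v_G^2 .\tag{7}$$

*Proof.* Let

$$\Upsilon=\sum_{|G|\le D}v_G\prod_{\omega\in G}\frac{I_\omega-p}{1-p}.$$

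The summands are orthogonal, so $\mathbb E\Upsilon^2$ equals the sum in (7).

The functions $1$, $O_\omega$ and $I_\omega-p$ span all functions of $O_\omega$. Hence $f$ is a linear combination of products

$$\phi=\prod_{\omega\in A}O_\omega\prod_{\omega\in B}(I_\omega-p),\qquad A\cap B=\emptyset,\quad|A|+|B|\le D.$$

Write $F^A=\prod_{\omega\in A}F_\omega$. Integrating out the indicators gives

$$\mathbb E[\Upsilon\phi]=p^{|A|+|B|}\sum_{B\subseteq G\subseteq A\cup B}\mathbb E[v_GF^A]=p^{|A|+|B|}\sum_{B'\subseteq B}(-1)^{|B\setminus B'|}\,\mathbb E[V_{A\cup B'}F^A].$$

By the tower property, each expectation on the right equals $\mathbb E[F_0F^A]$. The expression is therefore zero if $B\neq\emptyset$, and it is $p^{|A|}\mathbb E[F_0F^A]$ otherwise. In both cases it equals $\mathbb E[F_0\phi]$. Consequently,

$$\mathbb E(f-F_0)^2=1-2\mathbb E[f\Upsilon]+\mathbb Ef^2\ge1-\mathbb E\Upsilon^2.\qquad∎$$

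### 3) The Sets That Contribute

View cells as edges between row vertices and column vertices, and let $G^+=G\cup\{\omega_0\}$. We claim that $v_G=0$ unless $G^+$ is connected and has no bridge.

If $V_A=V_{A\setminus\{\omega\}}$ for some $\omega\in G$ and all $A\subseteq G$, the terms of $v_G$ cancel in pairs. By independence of the labels, this happens when $\omega$ lies in a component of $G^+$ that does not contain $\omega_0$.

Now let $\omega$ be a bridge of $G^+$. Negate the signs $\xi,\eta$ of all vertices on one side of it. This preserves the law of the labels, negates $F_\omega$ and fixes all other signs on $G^+$. So $F_\omega$ is uniform and independent of those signs. If $\omega\in G$, the terms again cancel in pairs. If $\omega=\omega_0$, then every $V_A$ is zero. This proves the claim.

Let $G^+$ be connected and bridgeless, with cycle rank $c\ge1$. Its *branch vertices* are the two ends of $\omega_0$ and all vertices of degree at least three. Suppose there are $b$ of them. All other vertices have degree two, so $G$ splits into $\kappa$ paths between branch vertices. We call these paths *threads*. A thread may begin and end at the same vertex.

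We have $c=\kappa+2-b$ and $\sum(\deg-2)=2c-2$. Hence

$$b\le2c,\qquad\kappa\le3c-2,\qquad b\le\kappa+1.\tag{8}$$

**Lemma 4.** *If the threads have lengths $\ell_1,\dots,\ell_\kappa$, then almost surely*

$$|v_G|\le2\prod_{t=1}^\kappa16\kappa\,q^{1-\ell_t/2}.$$

*Proof.* Given the labels of the branch vertices, the threads are independent. Negating the sign of an inner vertex flips two consecutive edge signs. Such flips generate all even sign changes on a thread. The conditional law of the signs on thread $t$ is therefore

$$2^{-\ell_t}(1+\pi_tg_t),$$

where $\pi_t$ is the product of those signs and $g_t$ is the conditional mean of that product.

Up to sign, $g_t$ is an entry of $q^{-(\ell_t-1)}H^{\ell_t}$. Since $H^2=qI$,

$$|g_t|\le\theta_t:=q^{1-\ell_t/2}.$$

Any proper subset of the signs on a thread is uniform, and it is independent of the branch labels and the other threads. Thus $V_A$ depends only on the set $\mathcal T$ of threads fully contained in $A$. By Bayes' rule it equals

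$$V(\mathcal T)=\frac{\mathbb E'\big[F_0\prod_{t\in\mathcal T}(1+\pi_tg_t)\big]}{\mathbb E'\big[\prod_{t\in\mathcal T}(1+\pi_tg_t)\big]},$$

where $\mathbb E'$ averages over the branch labels with the $\pi_t$ held fixed. The Möbius signs of the proper subsets of a thread sum to $-1$. Hence

$$v_G=\sum_{\mathcal T}(-1)^{\kappa-|\mathcal T|}V(\mathcal T).$$

Call a thread *long* if $8\kappa\theta_t\le1$, and *short* otherwise. Fix which short threads belong to $\mathcal T$. Let $\mathbb E''$ be the posterior expectation over the branch labels given those threads. Define

$$\Phi(z)=\frac{\mathbb E''\big[F_0\prod_{t\text{ long}}(1+z_t\pi_tg_t)\big]}{\mathbb E''\big[\prod_{t\text{ long}}(1+z_t\pi_tg_t)\big]}.$$

Consider the complex polydisc $|z_t|\le\varrho_t:=1/(4\kappa\theta_t)$, where $\varrho_t\ge2$. On it the product differs from $1$ by at most $e^{1/4}-1<1/3$. So $\Phi$ is analytic there, and $|\Phi|\le2$.

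The alternating sum of $\Phi$ over $z_t\in\{0,1\}$ equals the sum of its Taylor coefficients in which every exponent is positive. By Cauchy's estimates, its modulus is at most

$$2\prod_{t\text{ long}}\frac1{\varrho_t-1}\le2\prod_{t\text{ long}}8\kappa\theta_t .$$

Summing over the choices of short threads adds a factor $2<16\kappa\theta_t$ for each short thread. ∎

### 4) Counting

Fix $c$, $b$ and the thread lengths. To specify $G$, choose the $b-2$ remaining branch vertices, the ends of each thread, and the inner vertices. The number of choices is at most

$$(2n)^{b-2}\,b^{2\kappa}\,n^{|G|-\kappa}=2^{b-2}\,b^{2\kappa}\,n^{|G|-c}.$$

By (5) and Lemma 4, these sets contribute to the sum in (7) at most

$$2^bn^{-c}\prod_{t=1}^\kappa256\,b^2\kappa^2q^2\,(2/3)^{\ell_t}.$$

Here $\kappa\le D$ and $b\le2D$. After summing over $\ell_t\ge1$, each factor in the product is at most $\Xi=2^{11}D^4q^2$. By (8), the sum in (7) is at most

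$$\sum_{c\ge1}8^cn^{-c}\,\Xi^{3c-2}\le\frac{16\,\Xi}{n},$$

because $n\ge2^{37}D^{12}q^6=16\,\Xi^3$. Restoring the factor $1-p$ and using (5) gives (6). ∎

## Appendix C: Proof of Lemma 2

We use Grothendieck's inequality in the following form [21]. For any real matrix $A$ and vectors $u_i,v_j$ of norm at most one,

$$\Big|\sum_{i,j}A_{ij}\,u_i^\top v_j\Big|\le8\max_{\mathcal R}\Big|\sum_{(i,j)\in\mathcal R}A_{ij}\Big|.\tag{9}$$

### 1) Concentration

Let $\widehat E$ be the matrix for which $\langle\widehat EA\rangle$ is the sample average of $GA_\omega$, for every matrix $A$. Note that $\langle|\widehat E|\rangle\le1$.

The variable $G\,W_\omega\mathbf 1_{\mathcal R}(\omega)$ is bounded by $1$ and has variance at most $\langle W\mathbf 1_{\mathcal R}\rangle$. Apply Bernstein's inequality and a union bound over the $4^n$ rectangles. With probability at least $1-|\mathcal W|e^{-n}$, for all $W$ and $\mathcal R$,

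$$\big|\langle(\widehat E-E)W\mathbf 1_{\mathcal R}\rangle\big|\le C\sqrt{\langle W\mathbf 1_{\mathcal R}\rangle/m}+C/m.\tag{10}$$

We work on this event.

### 2) A Localized Semidefinite Bound

Let $\mathcal K$ be the set of positive semidefinite $2n\times2n$ matrices with diagonal entries at most one. For a member of $\mathcal K$, write $S$ for its upper right $n\times n$ block and $(\mathbf p,\mathbf p')$ for its diagonal. Then $S_{ij}=u_i^\top v_j$ for vectors with $\|u_i\|^2=p_i$ and $\|v_j\|^2=p'_j$. Put $w=\mathbf p^\top W\mathbf p'/n^2$. We claim that

$$\big|\langle(\widehat E-E)WS\rangle\big|\le C\log m\,\sqrt{\frac wm}+\frac Cm\le\frac\vartheta2\,w+\frac{C\log^2m}{\vartheta m}.\tag{11}$$

For $1\le t,t'\le\lceil2\log_2m\rceil$, let $\mathcal R_{tt'}$ be the rectangle on which

$$2^{-t}<p_i\le2^{1-t},\qquad 2^{-t'}<p'_j\le2^{1-t'}.$$

Outside these rectangles $|S_{ij}|\le1/m$, so those cells contribute at most $2/m$.

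Let $w_{tt'}$ be the part of $w$ that comes from $\mathcal R_{tt'}$. By (9) and (10), this rectangle contributes at most

$$C\,2^{-(t+t')/2}\Big(\sqrt{\langle W\mathbf 1_{\mathcal R_{tt'}}\rangle/m}+1/m\Big)\le C\sqrt{w_{tt'}/m}+C\,2^{-(t+t')/2}/m .$$

Summing and applying the Cauchy–Schwarz inequality gives the first bound in (11). The second follows from the AM–GM inequality.

### 3) Making the Penalty Convex

The quantity $w$ is not convex in $(\mathbf p,\mathbf p')$. We approximate it by a minimum of convex functions.

The squared singular values of $W/n$ sum to at most one, so at most $4m^2$ singular values exceed $1/(2m)$. A grid in the span of their left singular vectors gives a set $\mathcal Z_W$ of size $m^{O(m^2)}$ with the following property. For every $\mathbf p'\in[0,1]^n$, some $\mathbf z\in\mathcal Z_W$ satisfies $\|W\mathbf p'/n-\mathbf z\|_2\le\sqrt n/m$.

Define the convex function

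$$\Pi_{\mathbf z}(\mathbf p,\mathbf p')=\frac1n\Big(\mathbf p^\top\mathbf z+\|W\mathbf p'/n-\mathbf z\|_1\Big).$$

Since $\mathbf p\in[0,1]^n$,

$$w\le\min_{\mathbf z\in\mathcal Z_W}\Pi_{\mathbf z}(\mathbf p,\mathbf p')\le w+2/m.\tag{12}$$

### 4) The Estimator

For $A\in[-1,1]^{n\times n}$, let

$$J(A)=\max_{W\in\mathcal W,\ \mathbf z\in\mathcal Z_W,\ \pm}\ \max_{\mathcal K}\Big\{\pm\langle(\widehat E-A)WS\rangle-\frac\vartheta2\,\Pi_{\mathbf z}(\mathbf p,\mathbf p')\Big\}.$$

Each inner maximum is a semidefinite program. The function $J$ is convex and $1$-Lipschitz for the norm $\langle A^2\rangle^{1/2}$. Hence $O(m^2)$ projected subgradient steps, with the programs solved to accuracy $1/(4m)$, give $\widetilde E$ with $J(\widetilde E)\le J(E)+1/m$. This takes the stated time.

By (11) and (12), $J(E)\le C\log^2m/(\vartheta m)$.

For a rectangle $\mathcal R$, stack the indicators of its rows and columns into one vector. The outer product of this vector with itself lies in $\mathcal K$, with $S=\mathbf 1_{\mathcal R}$ and $w=\langle W\mathbf 1_{\mathcal R}\rangle$. By (12),

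$$\big|\langle(\widetilde E-E)W\mathbf 1_{\mathcal R}\rangle\big|\le J(\widetilde E)+J(E)+\vartheta\big(\langle W\mathbf 1_{\mathcal R}\rangle+2/m\big).$$

This proves (3).

For the fully polynomial version, omit the penalty and the sets $\mathcal Z_W$. Then (9) and (10) give $J(E)\le C/\sqrt m$, and the same argument applies. ∎

## Appendix D: Proofs of Theorem 2 and Proposition 1

We use units with $\alpha+a=1$. Note that $\gamma\le1/20$ and $\beta\le C\Lambda$.

### 1) Reduction to Rectangles

Fix $k$, and let $P=e^{M(:,:,k)}$. Its entries lie in $[e^{-\Delta},1]$. Let $X$ be a BTD map with $\|M-h(X)\|_\infty\le\nu$.

The matrix $e^{-\nu}(X(:,:,k)+a)$ lies between $(1-2\gamma)P$ and $P$. It is a sum of $r+1$ nonnegative matrices of rank at most one. Each has entries at most one, so its two factors can be taken in $[0,1]^n$.

Truncate the binary expansions of the factors after $\beta$ digits, writing $1=0.11\ldots$ in binary. This lowers each entry of the sum by at most $2(r+1)2^{-\beta}\le\gamma e^{-\Delta}$. Expanding the products of digits gives

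$$P'=\sum_{\rho=1}^{r'}2^{-j_\rho}\mathbf 1_{\mathcal R_\rho},\qquad(1-3\gamma)P\le P'\le P,\tag{13}$$

where $r'=(r+1)\beta^2$ and $2\le j_\rho\le2\beta$. These rectangles are used only in the analysis.

### 2) The Potential

Let $\tau(u)=u$ for $0\le u\le2$, and $\tau(u)=2+2\log(u/2)$ for $u>2$. This function is concave with $\tau(0)=0$, so it is subadditive. It also satisfies

$$u\tau'(u)=\min(u,2)\le\tau(u),\qquad\tau(u)\ge2\log u .$$

For the current iterate $\Theta$, define

$$\Psi(\Theta)=\Big\langle\sum_\rho\tau(2^{-j_\rho}\Theta)\mathbf 1_{\mathcal R_\rho}-\log(\Theta P')\Big\rangle,\qquad Z=\sum_\rho\min(2^{-j_\rho}\Theta,2)\circledast\mathbf 1_{\mathcal R_\rho},$$

and

$$E=\psi(\log P)-\psi(-\log\Theta),\qquad\Gamma=\langle E(Z-1)\rangle .$$

By subadditivity, the logarithm in $\Psi$ is at most half of the sum preceding it. Therefore

$$\Psi(\Theta)\ge\langle Z\rangle/2\ge0.\tag{14}$$

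Initially $\Psi=\langle P'-\log P'\rangle\le\Delta+2\le3\Delta$.

Concavity of $\tau$, together with $-\log(1-u)\le u+u^2$ for $|u|\le1/2$, gives

$$\Psi\big(\Theta\circledast(1-\gamma\widetilde E)\big)\le\Psi(\Theta)-\gamma\langle\widetilde E(Z-1)\rangle+\gamma^2.\tag{15}$$

### 3) Progress in Each Round

The iterate $\Theta$ depends only on earlier batches. Conditionally on them, Lemma 2 applies with the matrix $E$ above. Assume that its conclusion holds in every round.

Suppose $\Psi(\Theta)\le3\Delta$, so that $\langle Z\rangle\le6\Delta$ by (14). We have $Z=\sum_\rho2W_{j_\rho}\circledast\mathbf 1_{\mathcal R_\rho}$. Apply (3) to each term of this sum and to the all-ones matrix. This gives

$$\big|\langle(\widetilde E-E)(Z-1)\rangle\big|\le\vartheta(6\Delta+1)+\frac{Cr'\log^2m}{\vartheta m}.\tag{16}$$

In case (a), take $m=\lceil Cr\Lambda^5\gamma^{-2}\rceil$ with $C$ large. Since $\vartheta=\gamma/(14\Delta)$, the right side of (16) is then at most $\gamma$.

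In case (b), the right side is replaced by $Cr'/\sqrt m$. This is at most $\gamma$ for $m=\lceil Cr^2\Lambda^4\gamma^{-2}\rceil$.

In either case, (15) shows that $\Psi$ falls by more than $\gamma^2$ whenever $\Gamma>3\gamma$. The potential starts at no more than $3\Delta$ and stays nonnegative. Hence one of the $T$ recorded iterates has $\Gamma\le3\gamma$.

### 4) From Small $\Gamma$ to Small Error

Consider that iterate. At a given cell write $u=\Theta P$. By (13),

$$\min(u,2)-6\gamma\le Z\le u .$$

Since $\psi$ is nondecreasing, $E\ge0$ where $u\ge1$ and $E\le0$ where $u\le1$. Therefore, at every cell,

$$E(Z-1)\ge|E|\,|\min(u,2)-1|-6\gamma\ge\tfrac12|E|\min(1,|\log u|)-6\gamma .$$

Let $\widehat M$ be the clipped candidate and $\bar E=\psi(\log P)-\psi(\widehat M)$. Clipping moves the estimate toward $\log P$. So $|\bar E|\le|E|$, and Assumption 1 gives $|\bar E|\le\min(1,|\log u|)$. Averaging the last display yields $\langle\bar E^2\rangle\le18\gamma$.

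The expected validation loss of any candidate equals its $\langle\bar E^2\rangle$ plus a constant common to all candidates. By Hoeffding's inequality, all $T$ empirical losses are within $\gamma$ of their means, except with probability at most $Te^{-n}$. The selected candidate then has $\langle\bar E^2\rangle\le20\gamma$. Since $\psi'\ge\mu$, its MSE is at most $20\gamma/\mu^2=\varepsilon$.

The same $(T+1)mn$ sensors serve all frequencies. A union bound over rounds and frequencies gives a failure probability of at most $KT(2\beta+2)e^{-n}$. This proves Theorem 2. ∎

### 5) Proof of Proposition 1

Apply the truncation of step 1 to all three factors of $e^{-\nu}X$, after scaling each nonzero PSD to have maximum one. This assigns to each $M\in\mathcal M(\Delta,\nu)$ a pattern of $(2nr+KR)\beta$ digits. The truncation error is at most $3r2^{-\beta}\le\gamma e^{-\Delta}$. After adding $e^{-\nu}a$, the pattern therefore determines a tensor between $(1-3\gamma)e^M$ and $e^M$.

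Two maps with the same pattern differ by at most $6\gamma$ in every entry. Keep one map for each pattern that occurs. Among these maps $M'$, minimize the sample average of

$$\frac1K\sum_k\big(U_k-\psi(M'^{\circ}(\omega,k))\big)^2 .$$

This loss lies in $[0,1]$. By Hoeffding's inequality and a union bound, all the averages are within $\gamma$ of their means with probability at least $1-e^{-n}$. The minimizer then satisfies

$$\big\langle(\psi(M'^\circ)-\psi(M^\circ))^2\big\rangle\le36\gamma^2+2\gamma\le20\gamma .$$

By Assumption 1, $\mathrm{MSE}(M'^\circ,M^\circ)\le20\gamma/\mu^2=\varepsilon$. ∎
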